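\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}

\title{The distribution-free stability of logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability guarantees for logistic regression usually require a well-conditioned objective. Arsov, Pavlovski and Kocarev bounded its hypothesis stability through the smallest eigenvalue of the Hessian, which the user cannot control. We remove the eigenvalue, together with every other condition on the distribution. For $m$ i.i.d.\ examples in dimension $2\le d\le m$ and losses that are Lipschitz in the predicted probability, the worst-case hypothesis stability has order
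\[
\Big(\frac{d}{m^{3}\log m}\Big)^{1/4}+\frac dm\log\frac{em}{d}.
\]
Our upper and lower bounds agree up to constants, except when $d=m^{1/3-o(1)}$, where they differ by a factor of at most $O((\log\log m)^{1/4})$. The upper bound allows unbounded features, misspecification, separable data, inexact optimization, and a convex penalty or none. The exponent $3/4$ is caused by confidently misclassified training examples; without them only the second term remains. For the classification loss, in contrast, the worst-case hypothesis stability does not tend to zero, even in the plane.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is routinely fitted to collinear, heavy-tailed or nearly separable data, often with little or no regularization. Its predicted probabilities are hard to trust if they hinge on a single training example. Hypothesis stability measures this dependence: it is the expected change in the loss at a fresh test point when one of the $m$ training examples is deleted.

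The notion goes back to work on the leave-one-out estimate~\cite{dw} and was developed by Kearns and Ron~\cite{kr} and by Bousquet and Elisseeff~\cite{be}. For features of norm at most $Q$, the results of~\cite{be} give $L_2$-regularized logistic regression stability $O(Q^2/(\lambda m))$. Arsov, Pavlovski and Kocarev~\cite{apk} studied decision trees and logistic regression. Their main result on the latter, \cite[Theorem 3.3]{apk}, is the bound
\begin{equation}
\frac{2\rho\tau Q}{m\,\lambda_1}
\label{eq:apk}
\end{equation}
for the unregularized algorithm. Here $\rho,\tau$ are Lipschitz constants and $\lambda_1$ is the smallest eigenvalue of the Hessian at the fitted parameter. As $\lambda_1$ can be arbitrarily small, \eqref{eq:apk} can be vacuous at every sample size, and they concluded that the algorithm is unstable.

Other guarantees also need curvature or regular data. The closest is due to Gonen and Shalev-Shwartz~\cite{gs}, following~\cite{kl}. They removed the condition number from the average stability of generalized linear models. Their loss must be strongly convex in the prediction, so for logistic regression all margins must be confined to an interval $[-B,B]$, and the bound is $O(e^Bd/m)$. Precise analyses of deletion~\cite{rzm,rh} and of the maximum likelihood estimator~\cite{clm} impose conditions on the design. Caponnetto and Rakhlin~\cite{cr} proved asymptotic stability of near-minimizers over bounded Donsker classes, but the cross-entropy loss is unbounded. Ensembling gives assumption-free stability~\cite{sbw,bs}, but changes the algorithm. We know of no earlier determination of the distribution-free rate for logistic regression itself.

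Write
\begin{equation}
\zeta=\Big(\frac{d}{m^{3}\log m}\Big)^{1/4},\qquad \eta=\frac dm\log\frac{em}{d}.
\label{eq:rates}
\end{equation}
For losses that are Lipschitz in the predicted probability, our contributions are the following.
\begin{itemize}
\item[(1)] We replace \eqref{eq:apk} by $O(\zeta(\log\log m)^{1/4}+\eta)$, for every distribution. The iterated logarithm is not needed if $d\ge m^{1/3}$, or if $d\le m^\alpha$ for a fixed $\alpha<1/3$. The bound becomes $O(\eta)$ if the fitted probabilities of the training labels are bounded away from zero. Pointwise hypothesis stability is always $O(\sqrt{d/m})$ (Theorem~\ref{thm:main}).
\item[(2)] We prove a worst-case lower bound of order $\zeta+\eta$ (Theorems~\ref{thm:low1} and~\ref{thm:low2}). In each fixed dimension $d\geq2$ the exact rate is therefore $m^{-3/4}(\log m)^{-1/4}$.
\item[(3)] We show that the Lipschitz condition cannot simply be dropped. For the classification loss, hypothesis stability can be $1/6-o(1)$ or more with $d=2$ (Theorem~\ref{thm:low3}).
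\end{itemize}

The exponent arises as follows. After a deletion, the old parameter is suboptimal by some amount $\Gamma$, and the predictions move by at most about $\sqrt{\Gamma/m}$. Curvature alone does not control $\Gamma$, because the loss is almost linear at a badly misclassified example. We use symmetry instead. Replacing an example changes the optimal value by a symmetric random variable. This bounds $\Gamma$ in terms of sampling errors of halfspaces, which have order $\sqrt{d/m}$.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:stab} proves the stability bounds, and Section~\ref{sec:gen} applies them to the generalization error. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Prerequisites and notation}
\label{sec:pre}

Examples $z=(x,y)\in\R^d\times\{-1,1\}$ are i.i.d., and an intercept counts as a feature. We represent an example by $w=yx$, whose law is $P$. The training set is $\D=(w_1,\dots,w_m)$, its empirical measure is $P_m$, and $\D^{\backslash i}$ omits $w_i$. Throughout, $m\ge16$ and $1\le d\le m$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Put
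\[
\sigma(u)=\frac1{1+e^{-u}},\qquad \varphi=-\log\sigma,\qquad p_\theta(w)=\sigma(\theta\cdot w),\qquad L_\theta(w)=\varphi(\theta\cdot w).
\]
Thus $p_\theta$ is the probability assigned to the observed label and $L_\theta$ is the cross-entropy loss.

\begin{definition}[Penalty and solver]
A \emph{penalty} is a lower semicontinuous convex function $\Omega:\R^d\to[0,\infty]$ with $\Omega(0)=0$. For a sample $S$ let
\[
F_S(\theta)=\sum_{w\in S}L_\theta(w)+\Omega(\theta),\qquad V(S)=\inf_\theta F_S(\theta).
\]
A \emph{solver} is a measurable, permutation-invariant map $S\mapsto\hat\theta_S$ on samples of size $m$ or $m-1$ such that $F_S(\hat\theta_S)\le V(S)+1/m$.
\end{definition}

This covers $\Omega=0$, ridge, lasso and norm constraints. The tolerance lets us treat separable samples, which have no unpenalized minimizer. As in~\cite{be}, the penalty may depend on $m$ but stays the same when an example is deleted.

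\begin{definition}[Hypothesis and pointwise hypothesis stability]
For a loss $\ell$, these are
\[
\beta_h=\E_{\D,z}|\ell(\hat\theta_\D,z)-\ell(\hat\theta_{\D^{\backslash i}},z)|,\qquad
\beta_{ph}=\E_{\D}|\ell(\hat\theta_\D,z_i)-\ell(\hat\theta_{\D^{\backslash i}},z_i)|.
\]
\end{definition}

Neither depends on $i$. We call $\ell$ \emph{$\tau$-Lipschitz} if $\ell(\theta,z)=\psi(\sigma(\theta\cdot x),y)$ with $\psi$ being $\tau$-Lipschitz in its first argument. The Brier score is an example. Define
\[
\Delta(\theta,\theta')=P|p_\theta-p_{\theta'}|,\qquad \beta=\E\,\Delta(\hat\theta_\D,\hat\theta_{\D^{\backslash1}}).
\]
Then $\beta_h\le\tau\beta$, and $\beta_h=\beta$ for the absolute loss $1-p_\theta(w)$. So it suffices to study $\beta$.

We use three standard facts. Halfspaces are affine, open or closed, and include $\emptyset$ and $\R^d$. Let $\mathcal C$ consist of the Boolean combinations of at most three halfspaces. Its VC dimension is $O(d)$.
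\begin{itemize}
\item[(F1)] For a class of sets of VC dimension $O(d)$, $\E\sup_B|P(B)-P_m(B)|\lesssim\sqrt{d/m}$ \cite[Section 3]{bbl}.
\item[(F2)] There is an event $\Ev$, determined by $\D$, with $\Pb(\Ev^c)\le m^{-3}$, on which
\[
|P(B)-P_m(B)|\lesssim\sqrt{\eta\min\{P(B),P_m(B)\}}+\eta\qquad\text{for all }B\in\mathcal C.
\]
This is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}, combined with Sauer's lemma and $m\eta\ge\log m$.
\item[(F3)] For any probability measure $\mu$ and $0<\epsilon\le1$, every family of halfspaces has an $\epsilon$-net in $L_1(\mu)$ of log-cardinality $O(d\log(2/\epsilon))$, consisting of members of the family. So does $\{p_\theta\}$, which has pseudo-dimension at most $d$ \cite{haussler}.
\end{itemize}
The function $|p_\theta-p_{\theta'}|$ is the integral over $u\in(0,1)$ of the indicator of $\{p_\theta>u\}\triangle\{p_{\theta'}>u\}$. Hence on $\Ev$, for all $\theta,\theta'$,
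\begin{equation}
\Delta(\theta,\theta')\le2P_m|p_\theta-p_{\theta'}|+C\eta,\qquad P_m|p_\theta-p_{\theta'}|\le2\Delta(\theta,\theta')+C\eta.
\label{eq:transfer}
\end{equation}

\section{Hypothesis and pointwise hypothesis stability of logistic regression}
\label{sec:stab}

We first recall the classical guarantee.

\begin{example}[{\cite[Theorem 22]{be}}]
If $\|x\|\le Q$ and $\Omega=\lambda m\|\theta\|^2$, then deleting an example changes the cross-entropy loss of the exact minimizer by at most $Q^2/(2\lambda m)$ at every test point.
\end{example}

This bound diverges as $\lambda\to0$. We prove one that does not involve $\lambda$, and then pass to the limit. Both steps use the following version of the usual midpoint argument.

\begin{lemma}[Near-minimizers predict alike]
\label{lem:mid}
Fix any penalty, let $S$ be $\D$ or $\D^{\backslash1}$, and suppose that $F_S(\theta)+F_S(\theta')-2V(S)\le\epsilon$. Then $\sum_{w\in S}(p_\theta(w)-p_{\theta'}(w))^2\le\epsilon$. On $\Ev$, moreover, $\Delta(\theta,\theta')\lesssim\sqrt{\epsilon/m}+\eta$.
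\end{lemma}

\begin{proof}
Write $\sigma(u)=\cos^2a$ and $\sigma(v)=\cos^2b$ with $a,b\in(0,\pi/2)$. Since $\sigma(-u)=e^{-u}\sigma(u)$, we have $\cos(a-b)=\sqrt{\sigma(u)\sigma(v)}/\sigma(\frac{u+v}2)$. Therefore
\[
\varphi(u)+\varphi(v)-2\varphi\big(\tfrac{u+v}2\big)=-\log\cos^2(a-b)\ge\sin^2(a-b)\ge(\sigma(u)-\sigma(v))^2 .
\]
Sum over $S$, and use the convexity of $\Omega$ and $F_S(\frac{\theta+\theta'}2)\ge V(S)$. This gives the first claim. It implies $P_m|p_\theta-p_{\theta'}|\le\sqrt{\epsilon/m}+1/m$, and \eqref{eq:transfer} gives the second.
\end{proof}

\subsection{Hypothesis stability of $L_2$-regularized logistic regression}

In this part $\Omega=\Omega_0+\lambda\|\theta\|^2$, where $\Omega_0$ is any penalty and $\lambda>0$. Each sample $S$ then has a unique minimizer $\theta_S$, which is a continuous symmetric function of $S$. We take this minimizer as the solver. We may assume that $\eta$ is below a small absolute constant, since otherwise $\beta\le1\lesssim\eta$. Put
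\[
S=\D^{\backslash1},\qquad\theta=\theta_\D,\qquad\Gamma=F_S(\theta)-V(S),\qquad U=V(\D)-V(S)=L_\theta(w_1)+\Gamma .
\]
Comparison with the zero vector gives $0\le V(S)\le V(\D)\le m$, so $0\le U\le m$. By Lemma~\ref{lem:mid}, and by Markov's inequality for $P_m$ together with (F2), on $\Ev$ we have
\begin{align}
\Delta(\theta,\theta_S)&\lesssim\sqrt{\Gamma/m}+\eta,\label{eq:gamma}\\
\max\big(P\{L_\theta>s\},\,P\{L_{\theta_S}>s\}\big)&\le2/s+C\eta\qquad(s>0).\label{eq:tail}
\end{align}
Our task is to bound $\E\sqrt\Gamma$. The first lemma handles examples that are not badly misclassified. Leverages are a classical deletion diagnostic~\cite{pregibon}. We weight the rows by $p(1-p)$ rather than the customary $\sqrt{p(1-p)}$, which gives an inequality with no approximation error.

\begin{lemma}[Leverage bound]
\label{lem:lev}
$\E\big[p_\theta(w_1)^2\min\{1,\Gamma\}\big]\le2d/m$.
\end{lemma}

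\begin{proof}
Let $p_j=p_\theta(w_j)$, $r_j=1-p_j$ and $v_j=p_jr_jw_j$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto the column space of the matrix with rows $v_j$, and let $h_j=\Pi_{jj}$. Since $\sum_jh_j\le d$, symmetry gives $\E h_1\le d/m$. It suffices to prove $p_1^2\min\{1,\Gamma\}\le2h_1$, and for this we may assume $h_1\le p_1^2/2$.

For $j\ge2$ put $c_j=\Pi_{1j}/(1-h_1)$. Then
\[
v_1=\sum_{j\ge2}c_jv_j,\qquad\sum_{j\ge2}c_j^2=\frac{h_1}{1-h_1}\le2h_1\le p_1^2 .
\]
So the numbers $\rho_j=r_j+c_jp_jr_j/p_1$ lie in $[0,1]$, and
$\sum_{j\ge2}\rho_jw_j=\sum_{j\ge1}r_jw_j=:g$. By optimality of $\theta$, the vector $g$ is a subgradient of $\Omega$ at $\theta$.

Let $\mathrm{Ent}$ and $\mathrm{kl}$ denote binary entropy and binary relative entropy. For $\rho\in[0,1]$ we have the identity $\varphi(u)+\rho u-\mathrm{Ent}(\rho)=\mathrm{kl}(\rho,\sigma(-u))\ge0$. Hence, for every $\vartheta$,
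\begin{align*}
F_S(\vartheta)&\ge\sum_{j\ge2}\big(\mathrm{Ent}(\rho_j)-\rho_j\,\vartheta\cdot w_j\big)+\Omega(\theta)+g\cdot(\vartheta-\theta)\\
&=\sum_{j\ge2}\big(\mathrm{Ent}(\rho_j)-\rho_j\,\theta\cdot w_j\big)+\Omega(\theta)
=F_S(\theta)-\sum_{j\ge2}\mathrm{kl}(\rho_j,r_j).
\end{align*}
Finally, $\mathrm{kl}(\rho_j,r_j)\le(\rho_j-r_j)^2/(p_jr_j)\le c_j^2/(4p_1^2)$. Thus $\Gamma\le h_1/(2p_1^2)$.
\end{proof}

For the other examples we use an exchangeable pair. Draw $w'\sim P$ independently, and let $\D'$ be $\D$ with $w_1$ replaced by $w'$. Define
\[
X=L_\theta(w')-L_\theta(w_1),\qquad\kappa(s)=\Pb(X>s)-\Pb(X<-s)\quad(s\ge0).
\]
For $t=1,2,4,\dots$ let $\Ev_t=\Ev\cap\{t\le1+U<2t\}$, which is empty for $t>m+1$. Let $\kappa_t$ be the supremum of $\kappa$ over $[t/2,2t]$ if $t\ge128$, and over $[0,\infty)$ otherwise.

\begin{lemma}[Exchange inequality]
\label{lem:exch}
$\E[\sqrt\Gamma;\Ev_t]\lesssim\sqrt{(1+t\eta)(\kappa_t+\eta)}$.
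\end{lemma}

\begin{proof}
The variable $Y=V(\D')-V(\D)$ has the same law as $-Y$. Also $X-Y=F_{\D'}(\theta)-V(\D')\ge0$. Consequently $\kappa(s)=\Pb(Y\le s<X)+\Pb(Y<-s\le X)$, and
\begin{equation}
\Pb(Y<s<X)\le\kappa(|s|)\qquad\text{for all real }s.
\label{eq:cross}
\end{equation}

Call $w'$ \emph{mild} if $L_\theta(w')\le20$, $L_{\theta_S}(w')\le20$ and $|p_\theta(w')-p_{\theta_S}(w')|\le10\Delta(\theta,\theta_S)$. Given any $\D$ in $\Ev$, this has probability at least $0.7-C\eta\ge1/2$, by \eqref{eq:tail} and Markov's inequality.

Suppose that $\Ev_t$ holds and $w'$ is mild. The logarithm is Lipschitz on $[e^{-20},1]$, so \eqref{eq:gamma} gives
\begin{equation}
X-Y\ge F_{\D'}(\theta)-F_{\D'}(\theta_S)=\Gamma+L_\theta(w')-L_{\theta_S}(w')\ge\Gamma-C\big(\sqrt{\Gamma/m}+\eta\big)\ge\frac\Gamma2-C\eta .
\label{eq:XY}
\end{equation}
Moreover $V(S)\le V(\D')\le V(S)+20$. Thus $-U\le Y\le20-U$, and so $-2t\le Y\le21-t$.

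For $t\ge128$ this forces $Y<-t/2$. By \eqref{eq:tail},
\[
\Pb(\Ev_t)\le2\Pb(Y<-t/2)=2\Pb(Y>t/2)\le2\Pb\big(L_\theta(w')>t/2\big)\lesssim1/t+\eta .
\]
The bound $\Pb(\Ev_t)\lesssim 1/t+\eta$ is trivial for $t<128$.

Still on $\Ev_t$ with $w'$ mild, the interval $J=(Y,\,Y+\min\{X-Y,t/4\})$ lies in both $(Y,X)$ and $[-2t,\,21-3t/4]$. Since $\Gamma\le U<2t$, inequality \eqref{eq:XY} gives $\Gamma\le8|J|+C\eta$. By Fubini's theorem and \eqref{eq:cross},
\[
\E[\Gamma;\Ev_t]\le2\E[\Gamma;\Ev_t,\ w'\text{ mild}]\lesssim\int_{-2t}^{21-3t/4}\kappa(|s|)\,ds+\eta\lesssim t\kappa_t+\eta .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[A first rate]
\label{lem:first}
For $s\ge0$ and $t=1,2,4,\dots$,
\begin{align}
\kappa(s)&\le C\Big(\frac1{1+s}+\eta\Big)\sqrt{\frac dm}+\E\sup_{r\ge s}\,(P-P_m)\{L_\theta>r\},\label{eq:kappa}\\
\E[\sqrt\Gamma;\Ev_t]&\lesssim(\eta/t)^{1/4}+\eta\sqrt t,\label{eq:level}\\
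\beta&\lesssim\eta^{1/4}m^{-1/2}+\eta .\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
As $\theta$ is symmetric in the sample,
\[
\kappa(s)=\E\int\Big(P_m\{L_\theta<L_\theta(w')-s\}-P_m\{L_\theta>L_\theta(w')+s\}\Big)\,dP(w').
\]
The integral vanishes if $P_m$ is replaced by $P$, so we may replace $P_m$ by $P_m-P$. Both sets are halfspaces, and the first is empty unless $L_\theta(w')>s$. Now \eqref{eq:tail} and (F1) give \eqref{eq:kappa}.

For $r\ge s$ we have $P_m\{L_\theta>r\}\le2/(1+s)$. So (F2) gives $\kappa(s)\lesssim\sqrt{\eta/(1+s)}+\eta$. Inserting this in Lemma~\ref{lem:exch} yields $O((\eta/t)^{1/4})$ if $t\le1/\eta$ and $O(\eta\sqrt t)$ otherwise. This is \eqref{eq:level}. Summing over dyadic $t\le m+1$ and using \eqref{eq:gamma} gives \eqref{eq:crude}.
\end{proof}

Inequality \eqref{eq:crude} already has the right powers of $d$ and $m$. To obtain the right logarithm, we confine the halfspaces in \eqref{eq:kappa} to a small set that rarely changes with the sample. The next lemma combines chaining with the stability proof of maximal inequalities from~\cite{bassily,su}. Stable data-dependent classes are also studied in~\cite{foster}.

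\begin{lemma}[Chaining inside a stable set]
\label{lem:chain}
Let $A_\D$ be a halfspace from a fixed finite family, chosen as a symmetric function of $\D$ and of independent randomness $\xi$. Suppose that $P(A_\D)\le q_0\le1$ always, and that $\Pb(A_\D\ne A_{\D'})\le\pi$ when the same $\xi$ is used for both samples. For $1/m\le q\le q_0$,
\[
\E\sup_{H:\,P(H)\le q}(P-P_m)(H\cap A_\D)\lesssim\sqrt{\frac{qd\log(2q_0/q)}m}+\frac{d\log^2m}m+\pi\log m ,
\]
where $H$ ranges over halfspaces.
\end{lemma}

\begin{proof}
First suppose that each possible $A$ is assigned a nonempty class $\mathcal F(A)$ of at most $N$ functions, $N\ge2$, each satisfying $|f|\le1$ and $P|f|\le v$. For $0<b\le1$ let $\mu_\D$ be the distribution on $\mathcal F(A_\D)$ proportional to $\exp(bm(P-P_m)f)$, and let $g_\D=\sum_f\mu_\D(f)f$. The entropy of $\mu_\D$ is at most $\log N$, so
\[
\max_{f\in\mathcal F(A_\D)}(P-P_m)f\le(P-P_m)g_\D+\frac{\log N}{bm}.
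\]
By exchangeability, $\E(P-P_m)g_\D=\E[g_\D(w')-g_{\D'}(w')]$. If $A_\D=A_{\D'}$, then $\mu_{\D'}/\mu_\D\in[e^{-4b},e^{4b}]$, and the difference is at most $Cb\sum_f\mu_\D(f)|f(w')|$. This has expectation at most $Cbv$, because $w'$ is independent of $(\D,\xi)$. Otherwise the difference is at most $2$. Taking $b=\min\{1,\sqrt{\log N/(vm)}\}$ gives
\begin{equation}
\E\max_{f\in\mathcal F(A_\D)}(P-P_m)f\lesssim\sqrt{\frac{v\log N}m}+\frac{\log N}m+\pi .
\label{eq:max}
\end{equation}

Let $K=\lceil\log_2m\rceil$. For each $A$ and $0\le k\le K$, fix a $q2^{-k}$-net of $\{H\cap A:P(H)\le q\}$ in $L_1(P)$, taking $\{\emptyset\}$ when $k=0$ or $P(A)=0$. By (F3) for $P(\cdot\mid A)$, its log-cardinality can be taken to be $O(d(k+\log(2q_0/q)))$. Let $B_k$ be a nearest element to $H\cap A$ in the $k$th net.

The increments $f=\mathbf 1_{B_k}-\mathbf 1_{B_{k-1}}$ satisfy $P|f|\le3q2^{-k}$. Applying \eqref{eq:max} to them and summing over $1\le k\le K$ gives the stated bound. The remaining set $(H\cap A)\triangle B_K$ belongs to $\mathcal C$ and has $P$-measure at most $1/m$. By (F2) it contributes $O(\eta)$, which is absorbed.
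\end{proof}

We construct the stable set using the exponential shifts of Miller, Peng and Xu~\cite{mpx}.

\begin{lemma}[A stable set containing most large losses]
\label{lem:env}
Let $0<\delta\le1/20$, $T=\delta\log m$ and $\gamma=e^{-T/2}$. Suppose that $d\le m^{1/3}$ and that $m$ is large in terms of $\delta$. There is a set $A_\D$ as in Lemma~\ref{lem:chain}, with $q_0=20/T$ and $\pi\lesssim\beta\,m^\delta d\log m$, such that
$P(\{L_\theta>T/2\}\setminus A_\D)\lesssim\gamma$ with probability at least $1-2m^{-3}$.
\end{lemma}

\begin{proof}
By (F3), fix a $(1/m)$-net $\mathcal N\subset\R^d$ for $\Delta$ with $\log|\mathcal N|\lesssim d\log m$. Let $(\xi_\nu)_{\nu\in\mathcal N}$ be independent standard exponentials and let $M=\gamma^{-2}d\log m$. Choose $\nu$ to maximize the score $\xi_\nu-M\Delta(\nu,\theta)$. Set $A_\D=\{p_\nu<2\gamma\}$ if this set has $P$-measure at most $20/T$, and $A_\D=\emptyset$ otherwise.

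For all real $h$ and $u\ge0$, we have $\Pb(h<\xi_\nu\le h+u)\le u\,\Pb(\xi_\nu>h)$. Condition on the other shifts and sum over $\nu$. It follows that the best score leads by at most $u$ with probability at most $u$. Passing from $\D$ to $\D'$ moves each score by at most $M\Delta(\theta_\D,\theta_{\D'})$. Hence $\nu$ changes with probability at most $2M\,\E\Delta(\theta_\D,\theta_{\D'})\le4M\beta$.

With probability at least $1-m^{-3}$ all shifts are $O(d\log m)$. Then $\Delta(\nu,\theta)\lesssim\gamma^2$, so $P\{|p_\nu-p_\theta|\ge\gamma\}\lesssim\gamma$. If $\Ev$ also holds, \eqref{eq:tail} gives
\[
P\{p_\nu<2\gamma\}\le P\{L_\theta>T/2-\log3\}+C\gamma\le20/T .
\]
So $A_\D=\{p_\nu<2\gamma\}$, and $\{L_\theta>T/2\}\setminus A_\D\subset\{|p_\nu-p_\theta|\ge\gamma\}$.
\end{proof}

\begin{theorem}[Hypothesis stability of $L_2$-regularized logistic regression]
\label{thm:ridge}
For every distribution, every $\Omega_0$ and every $\lambda>0$, with $\zeta,\eta$ as in \eqref{eq:rates},
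\begin{equation}
\beta\le
\begin{cases}
C\big(\zeta(\log\log m)^{1/4}+\eta\big)&\text{for all }d\le m,\\
C\eta&\text{if }d\ge m^{1/3},\\
C_\alpha\,\zeta&\text{if }d\le m^\alpha,\ 0<\alpha<1/3.
\end{cases}
\label{eq:main}
\end{equation}
Here $C$ is absolute and $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
If $d\ge m^{1/3}$, then $m^{-1/2}\le\eta^{3/4}$ and \eqref{eq:crude} suffices. Assume $d\le m^{1/3}$. For the first bound take $\delta=1/20$, $A_\D=\R^d$, $q_0=1$ and $\pi=0$. For the third take $\delta=(1-3\alpha)/20$ and the set from Lemma~\ref{lem:env}, and let constants depend on $\alpha$. In both cases let $T=\delta\log m$ and $\gamma=e^{-T/2}$. We may assume that $m$ is large. We sum $\E[\sqrt\Gamma;\Ev_t]$ over three ranges of $t$, comparing with $\zeta\sqrt m=(d/(m\log m))^{1/4}$.

\emph{Levels $t\le T$.} Here $U<2T$, so $p_\theta(w_1)\ge e^{-2T}$ and $\Gamma\le2T\min\{1,\Gamma\}$. By Lemma~\ref{lem:lev} and Cauchy--Schwarz, these levels together contribute at most $(4Te^{4T}d/m)^{1/2}$. This is $O(\zeta\sqrt m)$, since $e^{4T}\le m^{1/5}$ and $d/m\le m^{-2/3}$.

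\emph{Levels $t>\log^2m$.} By \eqref{eq:level} these contribute $O((\eta/\log^2m)^{1/4}+\eta\sqrt m)=O((\zeta+\eta)\sqrt m)$.

\emph{Levels $T<t\le\log^2m$.} Let $s\in[t/2,2t]$, $r\ge s$ and $H=\{L_\theta>r\}$. Outside an event of probability $2m^{-3}$, for all such $r$ we have $P(H)\le q:=3/s\le q_0$ and $P(H\setminus A_\D)\lesssim\gamma$. Then (F2) gives $(P-P_m)(H\setminus A_\D)\lesssim\sqrt{\eta\gamma}+\eta$. By \eqref{eq:kappa} and Lemma~\ref{lem:chain},
\[
\kappa_t+\eta\lesssim\sqrt{\frac{d\log(2q_0t)}{tm}}+\frac{d\log^2m}m+\sqrt{\eta\gamma}+\pi\log m .
\]
The second and third terms are smaller than $\sqrt{d/m}$ by a power of $m$. So is the fourth: when $\pi\ne0$ we have $d\le m^\alpha$, and \eqref{eq:crude} gives $\beta\lesssim d^{1/4}m^{-3/4}\log m$, whence
\[
\frac{\pi\log m}{\sqrt{d/m}}\lesssim m^{\delta-1/4}d^{3/4}\log^3m\le m^{-4\delta}\log^3m .
\]
As $t\le\log^2m$, the first term dominates, and $t\eta\le1$. By Lemma~\ref{lem:exch} these levels contribute at most a constant times
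\[
\sum_{t>T\text{ dyadic}}\Big(\frac{d\log(2q_0t)}{tm}\Big)^{1/4}\lesssim\Big(\frac{d\log(2q_0T)}{Tm}\Big)^{1/4}.
\]
The factor $\log(2q_0T)$ is $O(\log\log m)$ when $q_0=1$ and is constant when $q_0=20/T$.

Insert the three estimates in \eqref{eq:gamma} and add $\Pb(\Ev^c)\le\eta$. Since $\eta\le C_\alpha\zeta$ for $d\le m^\alpha$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Hypothesis and pointwise hypothesis stability for any penalty, including none}

We can now remove the quadratic term. This gives our main result.

\begin{theorem}[Hypothesis and pointwise hypothesis stability of logistic regression]
\label{thm:main}
For every distribution, every penalty (including $\Omega=0$), every solver and every $\tau$-Lipschitz loss, the following hold.
\begin{itemize}
\item[(a)] $\beta_h\le\tau\beta$, and $\beta$ satisfies \eqref{eq:main}.
\item[(b)] With $\hat p=p_{\hat\theta_\D}(w_1)$, we have $\E\big[\hat p^{\,2}\,\Delta(\hat\theta_\D,\hat\theta_{\D^{\backslash1}})\big]\le C\eta$. In particular, $\beta\le C\eta/p_0^2+\Pb(\hat p<p_0)$ for every $p_0>0$.
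\item[(c)] $\beta_{ph}\le C\tau\sqrt{d/m}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $S=\D^{\backslash1}$, and let $\theta^\lambda_\D,\theta^\lambda_S$ be the minimizers for the penalty $\Omega+\lambda\|\theta\|^2$. We have $F_\D(\theta^\lambda_\D)\le F_\D(\vartheta)+\lambda\|\vartheta\|^2$ for every $\vartheta$, and likewise for $S$. So for each fixed $\D$ and all small $\lambda$, both vectors are $(1/m)$-optimal for the original objectives. Lemma~\ref{lem:mid} then gives, on $\Ev$,
\begin{equation}
\Delta(\hat\theta_\D,\hat\theta_S)\le\Delta(\theta^\lambda_\D,\theta^\lambda_S)+C\eta,\qquad\hat p^{\,2}\le2p_{\theta^\lambda_\D}(w_1)^2+4/m .
\label{eq:limit}
\end{equation}
Let $\lambda\to0$ along a sequence. Fatou's lemma and Theorem~\ref{thm:ridge} prove (a).

By \eqref{eq:gamma} and $\Delta\le1$, on $\Ev$ we have $\Delta(\theta^\lambda_\D,\theta^\lambda_S)\lesssim\min\{1,\Gamma\}+\eta$. Lemma~\ref{lem:lev} therefore proves (b) for $\theta^\lambda$, uniformly in $\lambda$. Fatou's lemma and \eqref{eq:limit} transfer it to the solver.

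For (c) we use the monotonicity of empirical risk minimization at the deleted point, as in~\cite{mnpr}. Adding the inequalities $F_\D(\hat\theta_\D)\le F_\D(\hat\theta_S)+1/m$ and $F_S(\hat\theta_S)\le F_S(\hat\theta_\D)+1/m$ gives $L_{\hat\theta_\D}(w_1)\le L_{\hat\theta_S}(w_1)+2/m$. Hence $\hat p\ge p_{\hat\theta_S}(w_1)-2/m$, and
\[
\E|\hat p-p_{\hat\theta_S}(w_1)|\le\E\big[P_mp_{\hat\theta_\D}-Pp_{\hat\theta_S}\big]+\frac4m\le\E\sup_\theta\,(P_m-P)p_\theta+\beta+\frac4m .
\]
This is $O(\sqrt{d/m})$, by (a) and by (F1) applied to the level sets of $p_\theta$.
\end{proof}

For a particular well-conditioned problem, a curvature bound can be smaller than (a). Part (b) recovers the rate $1/m$ up to a logarithm in fixed dimension, however ill-conditioned the Hessian is, provided no training label receives a very small probability. Unlike the bound of~\cite{gs}, it places no restriction on the parameter set or on positive margins.

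\section{Upper bounds on the generalization error}
\label{sec:gen}

The stability bounds relate the generalization error $R_{gen}=\E_z\ell(\hat\theta_\D,z)$ to its leave-one-out estimate $R_{loo}=\frac1m\sum_i\ell(\hat\theta_{\D^{\backslash i}},z_i)$.

\begin{cor}[Leave-one-out bounds for logistic regression]
In the setting of Theorem~\ref{thm:main}, let $\psi$ take values in $[0,1]$. Then
\[
|\E R_{gen}-\E R_{loo}|\lesssim\tau\big(\zeta(\log\log m)^{1/4}+\eta\big),\qquad\E|R_{gen}-R_{loo}|\lesssim(1+\tau)\sqrt{d/m}.
\]
\end{cor}

\begin{proof}
Since $\E R_{loo}=\E\,\ell(\hat\theta_{\D^{\backslash1}},z)$, the first quantity is at most $\beta_h$. Let $R_{emp}=\frac1m\sum_i\ell(\hat\theta_\D,z_i)$. Then $\E|R_{loo}-R_{emp}|\le\beta_{ph}$. Writing $\psi(p,y)=\psi(0,y)+\int_0^1\partial_u\psi(u,y)\mathbf 1\{p>u\}\,du$ and applying (F1) for each label gives $\E|R_{gen}-R_{emp}|\lesssim(1+\tau)\sqrt{d/m}$.
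\end{proof}

The second inequality is a sanity-check bound in the sense of~\cite{kr}. The first shows that the bias of the leave-one-out estimate is $o(m^{-1/2})$, uniformly over distributions, whenever $d\log m=o(\sqrt m)$.

\section{Lower bounds}
\label{sec:low}

In this section $\Omega=0$ and $m$ exceeds a large absolute constant. The distributions depend on $m$ and $d$. We specify only the law of $w$; one can draw $y$ as an independent sign and set $x=yw$.

\subsection{The exponent $3/4$}

\begin{theorem}[Lower bound for every solver]
\label{thm:low1}
If $2\le d\le m^{1/3}/\log m$, there is a finitely supported distribution for which every solver has $\beta\gtrsim\zeta$.
\end{theorem}

\begin{proof}
Put $k=d-1$, $t=6\log m$, $\epsilon=1/(16t)$ and $M=(t^3km)^{1/4}/100$. Let $w\in\R\times\R^k$ be
\begin{itemize}
\item the \emph{anchor} $(1,0)$, with probability $3/4-\epsilon$;
\item a \emph{probe} $(0,g)$ with $g$ uniform on $\{-1,1\}^k$, with probability $1/4$;
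\item an \emph{outlier} $(-t,\pm Me_j)$ with uniform sign and uniform index $j\le k$, with probability $\epsilon$.
\end{itemize}
Call a sample of size $m$ or $m-1$ \emph{regular} if both of the following hold.
\begin{itemize}
\item[(R1)] It has at least $m/2$ anchors and between $1$ and $2\epsilon m/k$ outliers of each index, and $\sum_{\rm probes}gg^{\top}\succeq(m/8)I$.
\item[(R2)] $Z:=\|\sum_{\rm probes}g\|+M\|\sum_{\rm outliers}\pm e_j\|\le20M\sqrt{\epsilon m}$.
\end{itemize}
Condition (R1) fails with probability at most $m^{-2}$. This follows from Chernoff bounds for the counts and Hoeffding's inequality for the matrix entries, as $k\sqrt{m\log m}=o(m)$. Also $\E Z^2\le mk/2+2M^2\epsilon m\le3M^2\epsilon m$, so (R2) fails with probability at most $3/400$.

\emph{The fit on a regular sample.} Write $\theta=(a,b)$. For every $a$, the gradient of $F$ in $b$ at $(a,0)$ has norm at most $Z$. If $\|b\|\le k^{-1/2}$, all probe margins lie in $[-1,1]$, where $\varphi''\ge1/6$. For such $b$,
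\[
F(a,b)\ge F(a,0)-Z\|b\|+\frac m{96}\|b\|^2 .
\]
Let $R=1920M\sqrt{\epsilon/m}$, and note that $R\sqrt k\lesssim(tk^3/m)^{1/4}=o(1)$. By the last display and convexity, $F(a,b)>F(a,0)$ whenever $\|b\|>R$. On $\|b\|\le R$, the anchors and outliers force $F\to\infty$ as $|a|\to\infty$. So a minimizer exists and has $\|b\|\le R$. It is unique because the sample spans $\R^d$.

Stationarity in $a$ gives $(m/2)\sigma(-a)\le t\cdot2\epsilon m=m/8$, so $a>1$. Call the index $j$ \emph{quiet} if $M|b_j|\le t/2$. An outlier with a quiet index has margin at most $-t/2$, and hence residual $1-p_\theta(w)\ge1-m^{-3}$. The fraction of indices that are not quiet is at most
\[
\frac{4M^2R^2}{t^2k}=\frac{1920^2}{4\cdot10^8}<0.01 .
\]

\emph{A good event.} Let $S=\D^{\backslash1}$. Let $\mathcal G$ be the event that $\Ev$ holds, $S$ and $\D$ are regular, and $w_1$ is an outlier whose index is quiet for both fits. Start from the event that $w_1$ is an outlier, which has probability $\epsilon$. As $w_1$ is independent of $S$, the requirements on $S$ remove probability at most $0.02\epsilon$. Requiring $\Ev$ and (R1) for $\D$ removes at most $2m^{-2}$. By exchangeability and the counts in (R1), requiring (R2) for $\D$ then removes at most $0.02\epsilon$, and so does requiring a quiet index for $\D$. Hence $\Pb(\mathcal G)\ge\epsilon/2$.

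\emph{The effect of the deletion.} On $\mathcal G$, let $j$ be the index of $w_1$. Each of the two exact fits satisfies, on its own sample,
\[
\sum_{\rm probes}g_j\,(1-p_\theta(w))+M\sum_{\text{outliers of index }j}\pm(1-p_\theta(w))=0 .
\]
The outlier terms of the two equations differ by at least $M(1-m^{-3})-Mm^{-2}\ge M/2$. The probe terms must differ by the same amount, so $P_m|p_{\theta_\D}-p_{\theta_S}|\ge M/(2m)$. By \eqref{eq:transfer} and Lemma~\ref{lem:mid},
\[
\Delta(\hat\theta_\D,\hat\theta_S)\ge\frac M{4m}-C\eta\ge\frac M{8m},
\]
because $M/(m\eta)\gtrsim(m/(tk^3))^{1/4}\gtrsim\sqrt{\log m}$. Thus $\beta\ge\epsilon M/(16m)\gtrsim\zeta$.
\end{proof}

Rescaling the features leaves the unpenalized problem unchanged, so the bound also holds with $\|x\|\le1$. It holds as well for the exact minimizer under any prescribed penalty $\lambda\|\theta\|^2$. Indeed, scaling the features up is equivalent to making $\lambda$ small. There are only finitely many samples, so for a large enough scale this minimizer is $(1/m)$-optimal for $\Omega=0$ on all of them.

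\subsection{The dimension term}

The term $\eta$ comes from separable data, where near-minimizers are far from unique. We adapt the coupon-collector construction for consistent learners~\cite{hlw,ao}.

\begin{theorem}[Worst-case lower bound]
\label{thm:low2}
For $2\le d\le m$ there are a distribution and a solver with $\beta\gtrsim\zeta+\eta$.
\end{theorem}

\begin{proof}
We have $\eta\lesssim\zeta$ when $d=2$, and $\zeta\lesssim\eta$ when $d>m^{1/3}/\log m$. By Theorem~\ref{thm:low1}, it suffices to obtain $\beta\gtrsim\eta$ for $d\ge3$.

Let $k=\lfloor d/3\rfloor$, $n=m/k$ and $N=\lceil4n/\log n\rceil$. Take $k$ disjoint blocks of three coordinates. Let $w$ be uniform on the $kN$ vectors that equal $(1,l,l^2)$ in one block, with $1\le l\le N$, and vanish elsewhere. A given atom is absent from $m-1$ draws with probability at least $e^{-2n/N}\ge n^{-1/2}$. So the expected number of absent atoms in a block is at least $1$. Absences are pairwise negatively correlated, and the second moment method shows that each block has an absent atom with probability at least $1/2$.

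Within a block, any quadratic in $l$ can be realized as the margin. On samples of size $m$, let the solver give every atom the same large positive margin. On samples of size $m-1$ let it do likewise, except in blocks with an absent atom. There it uses a large multiple of $(l-l_0)^2-1/2$, where $l_0$ is the first absent atom. Both outputs have training objective below $1/m$. Their predictions differ by at least $1/2$ at each such $l_0$. Hence $\beta\ge1/(4N)\gtrsim\eta$.
\end{proof}

\subsection{The classification loss}

Stable probabilities need not give stable labels.

\begin{theorem}[Instability of the predicted label]
\label{thm:low3}
For $d=2$ there is a finitely supported distribution with the following properties. With probability $1-o(1)$, the maximum likelihood estimator exists and is unique on both $\D$ and $\D^{\backslash1}$. For the classification loss $\mathbf 1\{\theta\cdot w\le0\}$, it has $\beta_h\ge1/6-o(1)$.
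\end{theorem}

\begin{proof}
Let $K=\lceil m^{2/3}\rceil$ and $u\in[0,1)$. Put $s_l=\log2+m^{-1/3}-3(l+u)/m$ for $1\le l\le K$. Give $(1,0)$, $(-1,0)$ and $(0,1)$ the probabilities $1/3$, $1/6$ and $1/2-m^{-1/6}$. Give probability $m^{-1/6}/K$ to each of the points
\[
\Big(m^3l,\ (-1)^l\exp\big(m^3\textstyle\sum_{i\le l}s_i\big)\Big),\qquad1\le l\le K .
\]
Denote the corresponding counts in a sample by $n_+,n_-,n_0$ and $n_l$. With probability $1-o(1)$, both samples contain every atom and satisfy $n_+=m/3+O(m^{0.6})$ and $n_-=m/6+O(m^{0.6})$. The atoms positively span $\R^2$, so $F$ then has a unique minimizer $(a,b)$.

Let $a_0$ minimize $F(\cdot,0)$. On $[1/2,\infty)$ the last $K$ atoms contribute an exponentially small amount to the derivative of this function. Hence $a_0=\log(n_+/n_-)+O(m^{-3})$. By convexity, $b$ has the sign of
\[
-\partial_bF(a_0,0)=\frac{n_0}2+\sum_{l=1}^K(-1)^lc_l\exp\Big(m^3\sum_{i\le l}(s_i-a_0)\Big),\qquad c_l=n_l\,\sigma(m^3la_0)\in[\tfrac12,m].
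\]
Suppose that $s_{l+1}+m^{-2}<a_0<s_l-m^{-2}$. Then the $l$th exponent exceeds zero, and every other exponent, by at least $m$. So $b$ has sign $(-1)^l$.

Deleting a copy of $(1,0)$ lowers $\log(n_+/n_-)$ by $(3+o(1))/m$, which is asymptotically one step of the grid $(s_l)$. Choose $u$ uniformly at random; the law of the counts does not depend on $u$. Given $w_1=(1,0)$, with probability $1-o(1)$ the two values of $a_0$ lie in adjacent grid intervals, each farther than $m^{-2}$ from the grid. The same therefore holds for some fixed $u$. In this case $b$ changes sign, and so does the margin of the test point $(0,1)$. Hence $\beta_h\ge\frac13\cdot\frac12-o(1)$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conc}

The probabilities predicted by logistic regression are stable for every distribution, with no condition on the Hessian and no need for regularization. In fixed dimension $d\ge2$, the worst-case rate is exactly $m^{-3/4}(\log m)^{-1/4}$. It is slower than $1/m$ because of confidently misclassified examples, while ill-conditioning by itself costs at most a logarithm. The predicted labels admit no such guarantee.

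Three questions remain. First, we have not removed the factor $(\log\log m)^{1/4}$ when $d=m^{1/3-o(1)}$. Second, the lower bound of order $\eta$ uses an unfavorable choice among near-minimizers, and a particular solver may do better in high dimension. Third, we do not know whether the pointwise bound $O(\sqrt{d/m})$ can be improved to $d/m$, up to logarithms, for Lipschitz losses.

\begin{thebibliography}{99}
\small
\bibitem{apk} N. Arsov, M. Pavlovski and L. Kocarev. Stability of decision trees and logistic regression. arXiv:1903.00816, 2019.
\bibitem{ao} P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 2007.
\bibitem{bs} R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
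\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 2005.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.
\bibitem{cr} A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR} 7, 2006.
\bibitem{clm} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
\bibitem{dw} L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{foster} D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. \emph{NeurIPS}, 2019.
\bibitem{gs} A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011, 2016.
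\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{hlw} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 1994.
\bibitem{kr} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation} 11, 1999.
\bibitem{kl} T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. \emph{NeurIPS}, 2015.
\bibitem{mpx} G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem{mnpr} S. Mukherjee, P. Niyogi, T. Poggio and R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. \emph{Adv. Comput. Math.} 25, 2006.
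\bibitem{pregibon} D. Pregibon. Logistic regression diagnostics. \emph{Annals of Statistics} 9, 1981.
\bibitem{rzm} K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770, 2020.
\bibitem{rh} I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.
\bibitem{sbw} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600, 2023.
\bibitem{su} T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv preprint, 2017.
\end{thebibliography}

\end{document}
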